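# A CONDITION NUMBER THEOREM FOR THE COMPLEMENTARY APPROXIMATE KKT TEST AND ALGORITHMIC CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementary approximate KKT (CAKKT) test requires the gradient of the Lagrangian, and the product of each multiplier with its constraint, to be small. We bound the accuracy that this test certifies, uniformly over all polynomial programs with $n$ variables, $m$ constraints, and degree $d$. No constraint qualification is assumed, and multipliers need not exist. Let a linear term $\theta^Tx$ be subtracted from the objective. There is a hypersurface $\Sigma$ of degree $d^{O(n+m)}$ such that, with $\kappa=d^{O(n+m)}/\operatorname{dist}(\theta,\Sigma)$, every point with residual $r\le1/\kappa$ lies within $\kappa r$ of one of finitely many complex stationary points. These include all local minimizers, but may also be nonreal or infeasible. If $\theta$ is uniform in a cube of side $\sigma$, then $\operatorname{Prob}(\kappa>t)\le d^{O(n+m)}/(\sigma t)$, whatever the coefficients of the problem. For $m=n$ this is optimal up to the constant in the exponent. A similar estimate for objective values needs no perturbation. As a consequence, the classical gap bound $m\mu$ for the logarithmic barrier has a nonconvex counterpart, valid for every $\mu$ and independent of the coefficients.

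**Key words.** nonlinear programming, approximate KKT conditions, stopping criteria, condition numbers, smoothed analysis, barrier methods

**AMS subject classifications.** 90C30, 90C23, 90C31, 65K05

## 1. Introduction.

A nonlinear programming solver stops when a residual is small, whereas its user needs the error to be small. Without constraint qualifications, the two may be very different. Consider the following problem, whose constraints are a classical example in the theory of Łojasiewicz inequalities [16]:

$$\text{Minimize } -\theta^Tx\ \text{ subject to }\ x_i^d-x_{i+1}=0\ \ (i<n),\quad x_n^d=0. \tag{1}$$

The origin is the only feasible point. At $x(t)=(t,t^d,\dots,t^{d^{n-1}})^T$, $t>0$, the constraint gradients are independent, so suitable multipliers annihilate the gradient of the Lagrangian. The infeasibility is $t^{d^n}$. For $d=2$, $n=6$, and $t=1/2$, the usual KKT residual is $2^{-64}$, and the error exceeds $1/2$.

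Andreani, Martínez, and Svaiter [3] proposed testing also the product of each multiplier with its constraint, equalities included. They proved that every local minimizer satisfies the resulting CAKKT condition. They observed that their case for the new test was qualitative, and they left open how to estimate the distance to a minimizer from the degree to which the test is fulfilled [3, section 2].

Problem (1) suggests an answer. Multiplying the Lagrange equation by $x'(t)$, one finds that the only product that can be nonzero is

$$\lambda_nx_n^d=\frac{t\,\theta^Tx'(t)}{d^n}=\frac{\theta_1t}{d^n}+O(t^2). \tag{2}$$

The number $d^n$ has moved from the exponent to a constant factor. The only other loss is the factor $|\theta_1|$, which is the distance from $\theta$ to a hyperplane.

We prove that every polynomial program behaves in this way. The emphasis is on uniformity: the estimates are explicit and nonasymptotic, and they involve no Łojasiewicz constants, singular values, multiplier bounds, or sizes of coefficients.

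- The distance to the nearest complex stationary point is at most $\kappa$ times the CAKKT residual, provided that the gradient of the Lagrangian has norm at most $1/\kappa$. Here $\kappa$ is an explicit function of $n,m,d$ divided by the distance from $\theta$ to a hypersurface of bounded degree (Theorem 3.5).
- If the linear part of the objective is perturbed at random, $\kappa$ obeys a tail bound that is the same for all problems of the given size. The constraints are not perturbed, so they keep all their degeneracy (Theorem 4.2).
- With no perturbation, the objective value at any point lies within $d^{O(n+m)}$ times the residual of a fixed set of $d^{O(n+m)}$ numbers (Theorem 4.3).
- For inequality constraints with a nonempty bounded strictly feasible set, and for every $\mu>0$, the logarithmic barrier function has a local minimizer whose objective value is within $d^{O(n+m)}\mu$ of the infimum over that set (Theorem 5.3).

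Complex stationary points need not be real or feasible, and a counterexample shows that nonreal ones cannot be omitted from a uniform estimate. They play no role in the resulting bounds for continuous paths, which concern the distance to the actual limit.

Section 2 contains the definitions, a discussion of earlier work, and the tools. In section 3 we prove the main estimate. In section 4 we make it independent of the coefficients and examine its sharpness. Section 5 deals with algorithms, and section 6 with conclusions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm of $\mathbb C^n$, and $\operatorname{dist}$ refers to it. We write $\|s\|_1=\sum_i|s_i|$.
- $e^Tx=\sum_le_lx_l$, without conjugation. The imaginary unit is $\mathrm i$.
- $\nabla c=(\nabla c_1,\dots,\nabla c_m)$.
- $\langle\varphi\rangle_\rho$ is the mean of $\varphi$, with respect to area, over the disc $\{w\in\mathbb C:|w|\le\rho\}$.
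- A hypersurface of degree at most $N$ is the complex zero set of a nonconstant polynomial of degree at most $N$.

## 2. Preliminaries.

For $\theta\in\mathbb R^n$ we consider the problem

$$\text{Minimize } f_\theta(x)=f(x)-\theta^Tx\ \text{ subject to }\ c_i(x)=0\ (i\notin I),\quad c_i(x)\le0\ (i\in I), \tag{3}$$

where $I\subset\{1,\dots,m\}$. Throughout the paper, $f,c_1,\dots,c_m$ are real polynomials in $n$ variables of degree at most $d$, with $d\ge2$, and no $c_i$ is the zero polynomial. For $x\in\mathbb C^n$ and $\lambda\in\mathbb C^m$ define

$$v(x,\lambda)=\nabla f(x)-\theta+\nabla c(x)\lambda,\qquad r(x,\lambda)=(1+\|x\|)\,\|v(x,\lambda)\|+\sum_{i=1}^m|\lambda_ic_i(x)|. \tag{4}$$

We call $r$ the *CAKKT residual*. A feasible point $x^*$ is a *CAKKT point* if there are real sequences $x^k\to x^*$ and $\lambda^k$, with $\lambda^k_i\ge0$ for $i\in I$, such that $r(x^k,\lambda^k)\to0$. Every local minimizer is a CAKKT point [3, Theorem 3.3].

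We say that $z\in\mathbb C^n$ is a *complex stationary point* if there are complex sequences $x^k\to z$ and $\lambda^k$ such that $r(x^k,\lambda^k)\to0$. The set of these points is denoted by $Z(\theta)$. This definition also makes sense for complex $\theta$.

If $c_i(z)\ne0$, then $\lambda_i^k\to0$. Thus $z\in Z(\theta)$ exactly when $z$ satisfies CAKKT over $\mathbb C$ for the problem that keeps, as equalities, the constraints vanishing at $z$. In particular, $Z(\theta)$ contains all CAKKT points of (3).

Our constants depend only on $n$, $m$, and $d$:

$$B=d\sum_{j=0}^n\binom nj\binom{m+1}jd^j(d-1)^{n-j},\qquad K=10^4\,nB^7,\qquad M=4\cdot10^6\,n^5B^{11}. \tag{5}$$

Since $B\le d^{n+1}\binom{n+m+1}{n}$, they are all $d^{O(n+m)}$, and they are polynomially bounded in $m$ and $d$ for fixed $n$. If $d=2$, then $B\le2(2n+1)^{m+1}$, so they are polynomially bounded in $n$ for a fixed number of quadratic constraints.

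Earlier work related to our question falls into four groups.

1. *Sequential optimality conditions.* The theory in [1, 2, 3, 19] identifies the conditions satisfied by the limits of algorithms, and the constraint qualifications under which those limits are KKT points.

2. *Error bounds.* Linear bounds in terms of the KKT residual are known when multipliers exist and a second-order sufficient condition holds [13]. Without regularity, the standard bounds are of Hölder type, with exponents that may be exponentially small [16, 17, 22]. For central paths, an $O(\mu)$ rate is known under the Mangasarian–Fromovitz condition, strict complementarity, and second-order sufficiency [23]. Basu and Mohammad-Nezhad [4] give an effective Hölder rate for bounded central paths of polynomial programs. The multiplicative constants in these results depend on the problem.

3. *Genericity and conditioning.* Drusvyatskiy, Ioffe, and Lewis [9] prove that critical points of semialgebraic problems are stable for almost every linear perturbation. With fixed constraints, their result concerns exact normal cones at feasible points. Qualification conditions are recovered by perturbing the constraints [5, 9]. Bounding a condition number by an inverse distance to ill-posedness goes back to work such as [8], and it is the usual route to smoothed analysis [7, 10]. We follow that route, although here a constraint qualification may fail for every $\theta$. For unconstrained polynomials on a ball, Yomdin [24] covered the near-critical values by a number of short intervals that does not depend on the coefficients. His theorem is the closest precedent of Theorem 4.3.

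4. *Logarithmic critical points.* The critical points of $f_\theta+\sum_is_i\log c_i$, and their limits as $s\to0$, are closely related to the characteristic varieties of Kashiwara and Kawai [15] and Ginsburg [12]; see also [18]. The generic finiteness of $Z(\theta)$, and the symplectic identity (7) below, belong to that circle of ideas. Our contribution is the metric estimate. For $n=m=1$ and $f=0$, it reduces, up to the constant, to the classical fact that $c$ has a complex root within $d\,|c(x)/c'(x)|$ of $x$ [14, Chapter 6].

We will use three published results.

**(T1)** (Bihomogeneous Bézout theorem [21].) Consider $p+q$ polynomial equations in two groups of $p$ and $q$ complex variables. Suppose that the $k$th equation has degree at most $\alpha_k$ in the first group and at most $\beta_k$ in the second. Then the number of isolated solutions is at most the coefficient of $X^pY^q$ in $\prod_k(\alpha_kX+\beta_kY)$.

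**(T2)** (Generic finiteness [20, 21].) A polynomial map $\pi:\mathbb C^N\to\mathbb C^N$ is *dominant* if its image is dense. This holds if its Jacobian is nonsingular somewhere, and also if it has a finite nonempty fiber. A dominant $\pi$ is a finite morphism and an unramified covering over the complement of some hypersurface. The number of sheets is the degree of the corresponding extension of function fields.

**(T3)** (Brudnyi and Ganzburg [6].) If $A$ is a polynomial of degree at most $j$, $C\subset\mathbb R^n$ is a convex body, and $G\subset C$ has positive measure, then
$$\sup_C|A|\le(4n\operatorname{vol}C/\operatorname{vol}G)^j\sup_G|A|.$$
Complex coefficients are allowed, as one sees by taking real parts of unimodular multiples of $A$.

Independence of the coefficients will come from the next lemma, which is a standard type of integral-geometric count.

**LEMMA 2.1.** *Let $F(u,w)$ be a nonzero complex polynomial of degree at most $N_1$ in $u$ and at most $N_2$ in $w$. Let $u_j(w)$ be the nonzero roots of $F(\cdot,w)$, repeated according to multiplicity; they are locally holomorphic outside a finite set. Then the mean of $\sum_j|u_j'/u_j|$ over any disc of radius $\rho$ is at most $8N_1N_2/\rho$.*

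*Proof.* The sum is additive over the irreducible factors of $F$, and so are both degrees. We may therefore assume that $F$ is irreducible, involves $u$, and is not a multiple of $u$. After discarding finitely many $w$, all roots are simple and nonzero.

Write $w=t+\mathrm i\eta$ and fix $\eta$. Let $\alpha\in[0,\pi)$. Suppose that $u_j(w)=y\exp(\mathrm i\alpha)$ with $y$ real, and that $\partial_t\arg u_j=\operatorname{Im}(u_j'/u_j)\ne0$. Then $(y,t)$ solves

$$\operatorname{Re}F(y\exp(\mathrm i\alpha),t+\mathrm i\eta)=\operatorname{Im}F(y\exp(\mathrm i\alpha),t+\mathrm i\eta)=0 .$$

This solution is nonsingular, because the partial derivatives $F_u\exp(\mathrm i\alpha)$ and $F_w=-F_uu_j'$ are independent over $\mathbb R$. By (T1), there are at most $2N_1N_2$ such solutions. Integrating in $\alpha$ and using the area formula, we get

$$\int_{\mathbb R}\sum_j|\operatorname{Im}(u_j'/u_j)|\,dt\le2\pi N_1N_2 .$$

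On vertical lines the same argument bounds the integral of $\sum_j|\operatorname{Re}(u_j'/u_j)|$. Hence the integral of $\sum_j|u_j'/u_j|$ over the disc is at most $2\cdot2\rho\cdot2\pi N_1N_2$. Divide by $\pi\rho^2$. ∎

## 3. The CAKKT residual is controlled by a condition number.

Consider the polynomial map $\pi=(\Theta,S):\mathbb C^{n+m}\to\mathbb C^{n+m}$ given by

$$\Theta(x,\lambda)=\nabla f(x)+\nabla c(x)\lambda,\qquad S_i(x,\lambda)=\lambda_ic_i(x). \tag{6}$$

We study the $x$-part of the solutions of $\pi(x,\lambda)=(\theta,s)$ as $s$ moves to $0$. First we show that it stays bounded, although $\lambda$ may diverge. Then we bound its displacement on average over $\theta$. Finally, subharmonicity turns the average bound into a pointwise one.

Let $(x,\lambda)$ depend holomorphically on two variables $t,w$, with all $c_i(x)\ne0$. By (6),
$$\Theta^T\partial_wx=\partial_wf+\sum_iS_i\,\frac{\partial_wc_i}{c_i},$$
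and the same holds with $t$ in place of $w$. Differentiate the first equality in $t$ and the second in $w$, and subtract. This gives

$$\partial_t\Theta^T\partial_wx-\partial_w\Theta^T\partial_tx=\sum_{i=1}^m\left(\partial_tS_i\,\frac{\partial_wc_i}{c_i}-\partial_wS_i\,\frac{\partial_tc_i}{c_i}\right). \tag{7}$$

The multipliers enter (7) only through $\Theta$ and the complementarity products.

Until Theorem 3.5 we assume that $\pi$ is dominant. The lemmas below remain valid, with the same $B$, if one more constraint of degree at most $d$ is appended. This is the reason for the term $m+1$ in (5).

By (T2), $\pi$ is a covering with $D\ge1$ sheets over the complement of a hypersurface $E$. We enlarge $E$ so that it contains the hyperplanes $s_i=0$. Let $x^{(1)},\dots,x^{(D)}$ be the $x$-parts of the points over $(\theta,s)\notin E$. All $c_i(x^{(j)})$ are nonzero. For a polynomial $g(x)$, put

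$$\chi_g(u;\theta,s)=\prod_{j=1}^D\bigl(u-g(x^{(j)})\bigr).$$

This is the characteristic polynomial of $g$ in the field extension $\mathbb C(x,\lambda)/\mathbb C(\theta,s)$. Its coefficients are rational functions of $(\theta,s)$ with no poles outside $E$. Let $a_g$ be their least common denominator, and let $F_g=a_g\chi_g$.

**LEMMA 3.1.** (a) *$D\le B/2$. If $\deg g\le d$, then $F_g$ has total degree at most $B$ in $\theta$.*

(b) *For each coordinate function $x_l$, the polynomial $a_{x_l}$ does not depend on $s$.*

*Proof.* (a) In the groups $x$ and $\lambda$, the system $\pi=(\theta,s)$ has $n$ equations of bidegree at most $(d-1,1)$ and $m$ equations of bidegree at most $(d,1)$. By (T1),
$$D\le\sum_j\binom nj\binom mjd^j(d-1)^{n-j}\le B/d .$$

A characteristic polynomial is a power of the minimal polynomial. By Gauss's lemma, $F_g=H^\nu$ with $H(u,\theta,s)$ irreducible. Let $N$ be the degree of $H$ in $\theta$, and assume $N\ge1$. Fix a generic $e\in\mathbb C^n$. The points of $\{H=0\}$ at which $(\theta,s)\in E$ or $e^T\nabla_\theta H=0$ form a set of codimension at least two in $\mathbb C^{1+n+m}$. So, for generic $(u,\theta,s)$, the polynomial $w\mapsto H(u,\theta+we,s)$ has $N$ distinct zeros, and $(\theta+we,s)\notin E$ at each of them.

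Consider the system

$$\Theta(x,\lambda)=\theta+we,\qquad S(x,\lambda)=s,\qquad g(x)=u .$$

Since $H(g,\Theta,S)$ vanishes identically, every solution lies over one of those $N$ zeros. Over each zero there are finitely many solutions, and at least $\nu$. Apply (T1) to the groups $(x,w)$ and $\lambda$. The last equation has bidegree at most $(d,0)$, so $\nu N\le B$.

(b) Suppose that an irreducible factor $b$ of $a_{x_l}$ depends on $s$, say on $s_1$. Then $\{b=0\}$ is a component of $E$. Choose a point on it that lies on no other component and at which $\partial b/\partial s_1\ne0$. Near this point, $(\theta,s_2,\dots,s_m,b)$ are coordinates on a polydisc $U\times\{|b|<\varepsilon\}$ that meets $E$ only in $\{b=0\}$.

Substitute $b=t^{D!}$. The covering becomes trivial over $t\ne0$, so each sheet is a holomorphic function of $(\theta,s_2,\dots,s_m,t)$ there. On a sheet, $x_l$ and $c_i(x)$ satisfy monic equations whose coefficients have at most poles along $t=0$. Hence they too have at most poles along $t=0$. After replacing $U$ by a smaller open set, each $c_i(x)$ is an integer power of $t$ times a function that is holomorphic and nonzero near $t=0$.

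Apply (7) with $w=\theta_l$. Since $\partial_t\Theta=0$, the left-hand side is $-\partial_tx_l$. The $S_i$ are holomorphic across $t=0$, so the right-hand side has at most a simple pole. But a pole of $x_l$ would give $\partial_tx_l$ a pole of order at least two. Therefore $x_l$ is holomorphic across $t=0$ on every sheet.

It follows that the coefficients of $\chi_{x_l}$ are bounded near some point of $\{b=0\}$. This is impossible, because $b$ divides the reduced denominator of one of them. ∎

Let $a(\theta)=\prod_la_{x_l}(\theta)$ and $\Omega=\{(\theta,s):a(\theta)\ne0\}$. By Lemma 3.1(b), the points $x^{(j)}$ remain bounded near each point of $\Omega$. By Riemann's extension theorem, the coefficients of

$$Q(u,e;\theta,s)=\prod_{j=1}^D\bigl(u-e^Tx^{(j)}\bigr),$$

regarded as a polynomial in $(u,e)$, extend holomorphically to $\Omega$.

Taking limits, we see that at every $(\theta,s)\in\Omega$ we have $Q=\prod_j(u-e^Tp_j)$ for some unordered $D$-tuple $P(\theta,s)=(p_1,\dots,p_D)$ of points of $\mathbb C^n$. This tuple is unique, by unique factorization. It is locally bounded, and hence continuous on $\Omega$.

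The set of $(x,\lambda)$ with $\pi(x,\lambda)\notin E$ is dense. By continuity,

$$x\in P(\pi(x,\lambda))\quad\text{whenever }\pi(x,\lambda)\in\Omega. \tag{8}$$

If $a(\theta)\ne0$, then (8) and continuity show that each point of $Z(\theta)$ occurs in $P(\theta,0)$. Conversely, each point of $P(\theta,0)$ is a limit of points $x^{(j)}(\theta^k,s^k)$ with $(\theta^k,s^k)\to(\theta,0)$. Thus

$$Z(\theta)\text{ is the set of points of }P(\theta,0). \tag{9}$$

We now define the exceptional hypersurface. Let $H_l(u,\theta)$ be the product of the distinct irreducible factors of $u\,F_{x_l}(u;\theta,0)$ that involve $u$. It has degree at most $D+1\le B$ in $u$ and at most $B$ in $\theta$, and its leading coefficient in $u$ divides $a_{x_l}$. Its discriminant in $u$ is a nonzero polynomial of degree at most $2DB\le B^2$. Put

$$\Sigma=\Bigl\{\theta\in\mathbb C^n:\ \theta_1\,a(\theta)\prod_{l=1}^n\operatorname{disc}_uH_l(\theta)=0\Bigr\}. \tag{10}$$

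The factor $\theta_1$ only ensures that $\Sigma$ is nonempty. The degree of $\Sigma$ is at most $1+nB+nB^2\le2nB^2$.

In the next three lemmas, $\theta\in\mathbb C^n\setminus\Sigma$ and $\delta=\operatorname{dist}(\theta,\Sigma)$.

**LEMMA 3.2.** *On the ball $\|\theta'-\theta\|<\delta$ there are holomorphic maps $z_1,\dots,z_D$ such that $P(\theta',0)=(z_1(\theta'),\dots,z_D(\theta'))$. Put $z_0=0$, and let $y=z_i-z_j$ with $0\le i,j\le D$. If $\|\theta'-\theta\|\le\delta/(32B^4)$, then*

$$\|y(\theta')-y(\theta)\|\le\frac{64B^4}{\delta}\,\|\theta'-\theta\|\,\min\{\|y(\theta)\|,\|y(\theta')\|\}. \tag{11}$$

*Proof.* On the ball, the leading coefficient and the discriminant of $H_l$ do not vanish. So the roots of $H_l$ are holomorphic functions that are distinct at every point. They consist of $0$ and the $l$th coordinates of the points of $P(\theta',0)$.

Hence the continuous tuple $P(\cdot,0)$ lies on finitely many disjoint holomorphic graphs, and its multiplicity on each is constant. This gives the maps $z_j$. It also shows that each coordinate of $y$ is either identically zero or nowhere zero.

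Take a unit vector $e$ and a coordinate $\varphi(w)=y_l(\theta+we)$ of the second kind. Then $\gamma=\varphi(w)$ is a root of

$$\operatorname{Res}_u\bigl(H_l(u,\theta+we),\,H_l(u-\gamma,\theta+we)\bigr).$$

This is a nonzero polynomial of degree at most $B^2$ in $\gamma$ and at most $2B^2$ in $w$. The function $\varphi'/\varphi$ is holomorphic for $|w|<\delta$. The mean value inequality on discs of radius $\delta/2$, together with Lemma 2.1, gives
$$|\varphi'(w)/\varphi(w)|\le32B^4/\delta\qquad\text{for }|w|<\delta/2 .$$

Thus $\varphi(w)=\varphi(0)\exp\zeta$ with $|\zeta|\le32B^4|w|/\delta$. Since $|\exp(\pm\zeta)-1|\le2|\zeta|$ for $|\zeta|\le1$, summing squares over the coordinates gives (11). ∎

**LEMMA 3.3.** *Let $\|e\|=1$, $0<\rho<\delta$, and $s\in\mathbb C^m$. For $|w|\le\rho$, let $W(w)$ be the minimum of*
$$\sum_{j=1}^D\bigl|e^Tp_j-e^Tz_j(\theta+we)\bigr|$$
*over all orderings $(p_1,\dots,p_D)$ of $P(\theta+we,s)$. Then*

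$$\langle W\rangle_\rho\le\frac{4B^2\|s\|_1}{\rho}. \tag{12}$$

*Proof.* Both sides are continuous in $(\theta,s)$, so we may assume $(\theta,s)\notin E$. The pairs $(w,\tau)$ with $(\theta+we,\tau s)\in E$ are then the zeros of a nonzero polynomial. Outside these zeros the sheets are locally holomorphic in $(w,\tau)$, and (7) with $t=\tau$ reads

$$\partial_\tau\bigl(e^Tx^{(j)}\bigr)=-\sum_{i=1}^ms_i\,\frac{\partial_w\,c_i(x^{(j)})}{c_i(x^{(j)})}. \tag{13}$$

For all but finitely many $w$, only finitely many $\tau\in[0,1]$ are exceptional. Follow the sheets between these values of $\tau$, and use the continuity of $P$ across them. By (13),

$$W(w)\le\sum_{i=1}^m|s_i|\int_0^1\sum_{j=1}^D\left|\frac{\partial_w\,c_i(x^{(j)})}{c_i(x^{(j)})}\right|d\tau .$$

For all but finitely many $\tau$, the polynomial $F_{c_i}(u;\theta+we,\tau s)$ is nonzero, of degree $D$ in $u$ and at most $B$ in $w$. Its roots are the numbers $c_i(x^{(j)})$. By Lemma 2.1, the inner sum has mean at most $8DB/\rho\le4B^2/\rho$ over $|w|\le\rho$. Tonelli's theorem gives (12). ∎

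**LEMMA 3.4.** *For every $s\in\mathbb C^m$ and every point $p$ of $P(\theta,s)$,*

$$\operatorname{dist}(p,Z(\theta))\le\frac{3000\,nB^7}{\delta}\,\|s\|_1 . \tag{14}$$

*Proof.* Let $\Delta=\operatorname{dist}(p,Z(\theta))$, and assume $\Delta>0$. By (9), we may number the $z_j$ so that $\Delta=\|p-z_1(\theta)\|$. Put
$$\beta=(nB)^{-1/2},\qquad\rho=\frac{\beta\delta}{256B^4}.$$

If $e$ is uniform on the unit sphere of $\mathbb C^n$ and $\xi\ne0$, then $|e^T\xi|<\beta\|\xi\|$ has probability $1-(1-\beta^2)^{n-1}<1/B$. So we can fix a unit vector $e$ such that

$$|e^T(p-z_j(\theta))|\ge\beta\,\|p-z_j(\theta)\|,\qquad j=1,\dots,D. \tag{15}$$

Let $p$ move along with its nearest stationary point, by setting
$$\zeta(w)=e^T\bigl[p+z_1(\theta+we)-z_1(\theta)\bigr].$$
With $y=z_1-z_j$ we have
$$\zeta(w)-e^Tz_j(\theta+we)=e^T\bigl(p-z_j(\theta)\bigr)+e^T\bigl(y(\theta+we)-y(\theta)\bigr).$$

By the choice of $z_1$, $\|y(\theta)\|\le2\|p-z_j(\theta)\|$. For $|w|\le\rho$, inequality (11) bounds the last term in modulus by $(\beta/4)\|y(\theta)\|$. With (15), this gives

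$$|\zeta(w)-e^Tz_j(\theta+we)|\ge\beta\Delta/2,\qquad|w|\le\rho,\ \ j=1,\dots,D. \tag{16}$$

Consequently
$$\Psi(w)=\frac{Q(\zeta(w),e;\theta+we,s)}{Q(\zeta(w),e;\theta+we,0)}$$
is holomorphic in a neighborhood of $|w|\le\rho$. Moreover, $\Psi(0)=0$, because $p$ occurs in $P(\theta,s)$.

Pair the linear factors of the numerator and the denominator according to an ordering that attains $W(w)$. By (16), $\Psi(w)=\prod_j(1+\epsilon_j)$, where
$$\sum_j|\epsilon_j|\le X(w):=\frac{2W(w)}{\beta\Delta}.$$
Hence $|\Psi-1|\le\exp X-1$.

The function $\log|\Psi-1|$ is subharmonic, and $X\mapsto\log(\exp X-1)$ is concave. By the mean value inequality and Jensen's inequality,

$$0=\log|\Psi(0)-1|\le\bigl\langle\log|\Psi-1|\bigr\rangle_\rho\le\log\bigl(\exp\langle X\rangle_\rho-1\bigr).$$

So $\langle X\rangle_\rho\ge\log2$. By (12),

$$\Delta\le\frac{2\langle W\rangle_\rho}{\beta\log2}\le\frac{8B^2\|s\|_1}{\beta\rho\log2}=\frac{2048}{\log2}\cdot\frac{nB^7\|s\|_1}{\delta}.$$

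Since $2048/\log2<3000$, (14) follows. ∎

We now drop the assumption that $\pi$ is dominant and state the main result.

**THEOREM 3.5.** *For any polynomials $f,c_1,\dots,c_m$ as in* (3)*, there is a hypersurface $\Sigma\subset\mathbb C^n$ of degree at most $2nB^2$ with the following property. Let $\theta\notin\Sigma$ and*

$$\kappa=\kappa(\theta)=\frac{K}{\operatorname{dist}(\theta,\Sigma)}. \tag{17}$$

*Then $Z(\theta)$ has at most $B$ points. For every $(x,\lambda)\in\mathbb C^{n+m}$ with $\kappa\|v(x,\lambda)\|\le1$, there exists $z\in Z(\theta)$ such that*

$$\|x-z\|\le\kappa\,r(x,\lambda). \tag{18}$$

*Proof.* Assume first that $\pi$ is dominant, and define $\Sigma$ by (10). The bound on the number of points follows from (9).

Write $\delta=\operatorname{dist}(\theta,\Sigma)$, $v=v(x,\lambda)$, $s=S(x,\lambda)$, and $\theta'=\theta+v$. Since $\|v\|\le\delta/K$, we have $\operatorname{dist}(\theta',\Sigma)\ge\delta/2$. By (8), $x$ occurs in $P(\theta',s)$. Lemma 3.4, applied at $\theta'$, gives an index $j\ge1$ such that
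$$\|x-z_j(\theta')\|\le R:=6000\,nB^7\|s\|_1/\delta .$$
By (11) with $y=z_j-z_0$,
$$\|z_j(\theta')-z_j(\theta)\|\le\frac{64B^4\|v\|}{\delta}(\|x\|+R)\le\frac{64B^4}{\delta}\|x\|\,\|v\|+\frac R2 .$$
Adding these two inequalities proves (18).

Assume now that $\pi$ is not dominant. Append the polynomial $c_{m+1}(x)=1+x^Tx$. At a point with $\lambda_1=\dots=\lambda_m=0$ and $\lambda_{m+1}=T$, the Jacobian determinant of the enlarged map is

$$\prod_{i=1}^{m+1}c_i(x)\cdot\det\left[\nabla^2f(x)+T\left(2\,\mathrm{Id}-\frac{4xx^T}{1+x^Tx}\right)\right].$$

This is nonzero if $x$ is small, all $c_i(x)\ne0$, and $T$ is large. So the enlarged map is dominant. Let $\Sigma$ and $\widetilde P$ be its hypersurface and its tuple.

We claim that the original map $\Theta$ takes all its values in $\Sigma$. Otherwise there is a value $(\theta',s)$ of $\pi$ with $\theta'\notin\Sigma$ and all $s_i\ne0$. On the fiber of $\pi$ over this value, $x$ occurs in $\widetilde P(\theta',(s,0))$ by (8), and $\lambda_i=s_i/c_i(x)$. The fiber is thus finite and nonempty, so $\pi$ is dominant, a contradiction.

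Hence $\|v(x,\lambda)\|\ge\operatorname{dist}(\theta,\Sigma)$ for all $(x,\lambda)$. For $\theta\notin\Sigma$, the set $Z(\theta)$ is empty and no pair satisfies $\kappa\|v\|\le1$. The theorem holds trivially in this case. ∎

**Remarks.**

- The hypothesis $\kappa\|v\|\le1$ holds whenever $\kappa r\le1$. The point $x$ is not assumed to be near a solution, and the existence of $z$ is part of the conclusion.
- Let $x^*$ be a local minimizer, and suppose that no point of $Z(\theta)$ is closer to $x$ than $x^*$. Then (18) gives $\|x-x^*\|\le\kappa r$. For $\theta\notin\Sigma$, this is an estimate of the kind requested in [3].

## 4. Uniformity and sharpness of the bound.

The position of $\Sigma$ depends on the coefficients of the problem, but the bound on its degree does not. We now use this to eliminate the coefficients. Estimates for tubes around hypersurfaces are well known [7]. We include one because we need the distance from real points to a complex hypersurface.

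**LEMMA 4.1.** *Let $\Sigma\subset\mathbb C^n$ be a hypersurface of degree at most $N$. Let $\theta$ be uniform in $\theta^0+[0,\sigma]^n$, where $\theta^0\in\mathbb R^n$. Then, for all $\eta>0$,*
$$\operatorname{Prob}\bigl(\operatorname{dist}(\theta,\Sigma)<\eta\bigr)\le96\,n^2N^2\eta/\sigma .$$

*Proof.* Let $\Sigma=\{A=0\}$ with $\deg A\le N$, and put $\rho=24nN\eta$. Call $e\in[-1,1]^n$ *bad for $\theta$* if $w\mapsto A(\theta+we)$ has a complex zero with $|w|<\rho$.

Fix $e\ne0$. On almost every real line parallel to $e$, the points for which $e$ is bad have total length at most $2N\rho\|e\|$. The projection of the cube on $e^\perp$ has area $\sigma^{n-1}\|e\|_1/\|e\|$. So $e$ is bad with probability at most $2nN\rho/\sigma$.

By Markov's inequality, outside an event of probability at most $4nN\rho/\sigma=96n^2N^2\eta/\sigma$, the bad vectors fill at most half of $[-1,1]^n$. Take $\theta$ outside this event. Then $A(\theta)\ne0$, and we write
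$$A(\theta+\xi)/A(\theta)=1+\sum_{j\ge1}A_j(\xi),$$
with $A_j$ homogeneous of degree $j$.

If $e$ is not bad, factoring $A(\theta+we)$ gives $|A_j(e)|\le\binom Nj\rho^{-j}\le(N/\rho)^j/j!$. By (T3), $|A_j|\le(8nN/\rho)^j/j!$ on $[-1,1]^n$.

For complex $\xi$, the number $2^{-j}A_j(\xi)$ is the $j$th Fourier coefficient of $\alpha\mapsto A_j(\operatorname{Re}(\exp(\mathrm i\alpha)\xi))$. Therefore $|A_j(\xi)|\le(16nN\|\xi\|/\rho)^j/j!$. If $\|\xi\|<\eta$, then
$$\sum_{j\ge1}|A_j(\xi)|\le\exp(2/3)-1<1,$$
so $A(\theta+\xi)\ne0$. ∎

**THEOREM 4.2.** *Let $f,c_1,\dots,c_m$ be any polynomials as in* (3)*, and let $\theta$ be uniform in $\theta^0+[0,\sigma]^n$. Then the number $\kappa$ of Theorem 3.5 satisfies*

$$\operatorname{Prob}(\kappa>t)\le\frac{M}{\sigma t}\qquad\text{for all }t>0. \tag{19}$$

*Proof.* Apply Lemma 4.1 with $N=2nB^2$ and $\eta=K/t$, and note that $384\,n^4B^4K\le M$. ∎

Thus, with probability at least $1-\alpha$, every pair $(x,\lambda)$ with $r(x,\lambda)\le\alpha\sigma\varepsilon/M$ has $x$ within $\varepsilon$ of $Z(\theta)$, simultaneously for all $\varepsilon\in(0,1]$. This tolerance can be fixed before the coefficients are known.

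Because (19) is uniform, it can be applied to a degenerating family of auxiliary problems. This gives a result with no exceptional set. Let $B_0$ and $M_0$ be the values of $B$ and $M$ for $n+1$ variables, $m+n+1$ constraints, and degree $d$. Let $K_0=4\sqrt n\,M_0$. These numbers are again $d^{O(n+m)}$.

**THEOREM 4.3.** *For every problem* (3) *and every $\theta\in\mathbb R^n$, there is a nonempty set $V\subset\mathbb R$ with at most $B_0$ elements such that*

$$\operatorname{dist}(f_\theta(x),V)\le K_0\,r(x,\lambda)\qquad\text{for all }x\in\mathbb R^n,\ \lambda\in\mathbb R^m. \tag{20}$$

*In particular, $V$ contains the objective value of every CAKKT point.*

*Proof.* For $\eta>0$, consider the variables $(X,X_0)\in\mathbb R^{n+1}$, the zero objective, and the constraint functions

$$X_0-f_\theta(X/\eta),\qquad c_i(X/\eta)\ \ (i=1,\dots,m),\qquad1+X_l/\eta\ \ (l=1,\dots,n).$$

By Theorem 4.2, there is a linear perturbation $(\vartheta,\vartheta_0)\in[1,2]^{n+1}$ for which this auxiliary problem has $\kappa\le2M_0$. Let $V_\eta$ consist of the real parts of the $X_0$-coordinates of its complex stationary points. It has at most $B_0$ elements.

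Given $(x,\lambda)$, write $v=v(x,\lambda)$ and take $X=\eta x$, $X_0=f_\theta(x)$. Assign to the three groups of constraints the multipliers
$$\vartheta_0,\qquad-\vartheta_0\lambda_i,\qquad\vartheta_0v_l+\eta\vartheta_l .$$
The gradient of the auxiliary Lagrangian is then zero. The auxiliary residual is at most

$$2\sum_i|\lambda_ic_i(x)|+2\sum_l(1+|x_l|)(|v_l|+\eta)\le2\sqrt n\,r(x,\lambda)+2\eta(n+\|x\|_1).$$

By Theorem 3.5, $V_\eta$ is nonempty and

$$\operatorname{dist}(f_\theta(x),V_\eta)\le K_0\,r(x,\lambda)+4M_0\eta(n+\|x\|_1). \tag{21}$$

List each $V_\eta$ as a $B_0$-tuple, with repetitions if necessary. Choose $\eta_k\to0$ so that these tuples converge in $[-\infty,\infty]^{B_0}$, and let $V$ be the set of finite entries of the limit. For fixed $(x,\lambda)$, one position of the tuple attains the distance in (21) for infinitely many $k$. Its limit is finite, and (20) follows. ∎

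We close this section by showing that the form of these estimates cannot be improved. Consider problem (1), for which $m=n$, with $\theta_1\ne0$. Suppose that $\operatorname{dist}(x,Z)\le\kappa r(x,\lambda)$ whenever $v(x,\lambda)=0$, for some finite set $Z$ and some number $\kappa$.

Letting $t\to0$ along $x(t)$, we find that $0\in Z$, and then that $\operatorname{dist}(x(t),Z)=\|x(t)\|\ge t$ for small $t$. By (2),
$$\kappa\ge d^n/|\theta_1| .$$
For $\theta$ uniform in $[0,\sigma]^n$, any such $\kappa$ therefore exceeds a given level $T$ with probability at least $\min\{1,d^n/(\sigma T)\}$. The same curve shows that the constant in (20) must be at least $d^n$.

Hence the dependence on $\sigma$ and $t$ in (19) is optimal. For $m=n$, the best possible constants in (19) and (20) are $d^{\Theta(n)}$.

The products associated with equality constraints cannot be dropped either. For the constraints $x_1=0$, $x_1x_2=0$ used in [3], the gradients are independent whenever $x_1\ne0$. For every objective, the usual test with tolerance $\varepsilon$ is then passed on the whole set $0<|x_1|\le\varepsilon$, $|x_2|\le1$. This set does not shrink to a finite set as $\varepsilon\to0$.

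## 5. Consequences for practical algorithms.

The estimates above apply to any pair $(x,\lambda)$, however it was computed. For instance, they apply to the iterates of the augmented Lagrangian method studied in [3, section 5]. We now derive statements that do not refer to $Z(\theta)$ or $V$. The first says that a method cannot drift far, in short steps, while it keeps passing the CAKKT test.

**THEOREM 5.1.** *Let $\Gamma\subset\mathbb R^n$, and suppose that each $x\in\Gamma$ has a multiplier $\lambda_x\in\mathbb R^m$ with $r(x,\lambda_x)\le\varepsilon$.*

(a) *If $\Gamma$ is connected, then $f_\theta$ varies by at most $2B_0K_0\varepsilon$ on $\Gamma$.*

(b) *Assume that $\theta\notin\Sigma$ and that $\kappa\|v(x,\lambda_x)\|\le1$ on $\Gamma$. If $\Gamma$ is connected, its diameter is at most $2B\kappa\varepsilon$. If instead $\Gamma$ is a sequence $\{x^k\}$ with $\|x^{k+1}-x^k\|\le\gamma$ for all $k$, its diameter is at most $B(2\kappa\varepsilon+\gamma)$.*

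*Proof.* A connected subset of a union of $N$ closed balls of radius $R$ has diameter at most $2NR$. Indeed, any two of its points are joined by a chain of distinct intersecting balls.

For (a), apply this to $f_\theta(\Gamma)$ and use Theorem 4.3. For (b), Theorem 3.5 covers $\Gamma$ by at most $B$ balls of radius $\kappa\varepsilon$. In the case of a sequence, the polygonal line through the $x^k$ is covered by the concentric balls of radius $\kappa\varepsilon+\gamma/2$. ∎

Assume now that $m\ge1$ and that all the constraints are inequalities. On the strictly feasible set $C=\{x\in\mathbb R^n:c(x)<0\}$, consider the barrier function

$$\phi_\mu(x)=f_\theta(x)-\mu\sum_{i=1}^m\log(-c_i(x)).$$

In the convex case, a stationary point of $\phi_\mu$ is within $m\mu$ of the optimal value, for every $\mu$ and whatever the data [11]. The next two results are nonconvex counterparts of this fact.

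**COROLLARY 5.2.** *Let $x(\mu)$, $0<\mu\le\mu_0$, be a continuous path of stationary points of $\phi_\mu$, not assumed to be bounded. Then $f_\theta(x(\mu))$ has a finite limit $\bar f$ as $\mu\to0$, and*
$$|f_\theta(x(\mu))-\bar f|\le2B_0K_0\,m\mu\qquad\text{for all }\mu\in(0,\mu_0].$$
*If $\theta\notin\Sigma$, then $x(\mu)$ converges to a CAKKT point $x^*$, and*
$$\|x(\mu)-x^*\|\le2B\kappa\,m\mu\qquad\text{for all }\mu\in(0,\mu_0].$$

*Proof.* With $\lambda_i=-\mu/c_i(x(\mu))>0$ we have $v=0$ and $r=m\mu$. Apply Theorem 5.1 to $\Gamma=x((0,\mu])$ with $\varepsilon=m\mu$. The limits exist by Cauchy's criterion, and the estimates follow. The point $x^*$ is feasible, and the same multipliers show that it satisfies CAKKT. ∎

Both estimates also hold for the central path of a linear matrix inequality $G(x)\succeq0$ of order $q$. One takes $m=1$, $c_1=-\det G$, and $d=\max\{2,q,\deg f\}$.

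The limit of a nonconvex central path need not be a minimizer [4]. The following theorem concerns the global infimum.

**THEOREM 5.3.** *Assume that $C$ is nonempty and bounded, and let $f^*=\inf_Cf_\theta$. For every $\theta\in\mathbb R^n$ and every $\mu>0$, the function $\phi_\mu$ has a local minimizer $x\in C$ such that*
$$f_\theta(x)\le f^*+3B_0K_0\,m\mu .$$

*Proof.* Let $V$ be given by Theorem 4.3. The numbers within $K_0m\mu$ of $V$ form a set of measure at most $2B_0K_0m\mu$. So we can choose $t\in(f^*,f^*+3B_0K_0m\mu)$ with $\operatorname{dist}(t,V)>K_0m\mu$.

Since $C$ is bounded, $\phi_\mu$ tends to infinity at its boundary. Hence $\phi_\mu$ attains its minimum over the nonempty set $\{x\in C:f_\theta(x)\le t\}$ at some point $x$.

Suppose that $f_\theta(x)=t$. By the Fritz John conditions, there is $\alpha\in[0,1]$ such that $\alpha\nabla\phi_\mu(x)+(1-\alpha)\nabla f_\theta(x)=0$. With $\lambda_i=-\alpha\mu/c_i(x)$ we get $v=0$ and $r\le m\mu$. By (20), $\operatorname{dist}(t,V)\le K_0m\mu$, a contradiction.

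Therefore $f_\theta(x)<t$, and $x$ is an unconstrained local minimizer of $\phi_\mu$. ∎

We return to general equality and inequality constraints. Degenerate problems are often solved by deforming them into regular ones. If the constraints of (1) are relaxed to $|c_i|\le\tau$, then keeping all relaxed feasible points within $\varepsilon$ of the solution requires $\tau\le\varepsilon^{d^n}$. This means exponentially many digits. Deforming the complementarity products avoids that cost.

**THEOREM 5.4.** *For all real $(\theta,s)$ outside a proper algebraic subset of $\mathbb R^{n+m}$, the square system*

$$\nabla f(x)+\nabla c(x)\lambda=\theta,\qquad\lambda_ic_i(x)=s_i\quad(i=1,\dots,m) \tag{22}$$

*has at most $B$ complex solutions, and all of them are nonsingular. Every CAKKT point of* (3)*, and so every local minimizer, lies within $2B\kappa\|s\|_1$ of the $x$-part of one of these solutions.*

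*Proof.* Exclude $\theta\in\Sigma$. If $\pi$ is not dominant, the proof of Theorem 3.5 shows that there are neither solutions nor CAKKT points. Otherwise exclude also $(\theta,s)\in E$. Then (22) has $D$ solutions, all nonsingular, and their $x$-parts form $P(\theta,s)$.

By Lemma 3.4, for $\tau\in[0,1]$ the tuple $P(\theta,\tau s)$ lies in the union of the closed balls of radius $\kappa\|s\|_1$ centered at the points of $Z(\theta)$. By continuity, the number of its points in each connected component of this union does not depend on $\tau$. By (9), the component containing a given CAKKT point is occupied at $\tau=0$. It is therefore occupied at $\tau=1$, and its diameter is at most $2B\kappa\|s\|_1$. ∎

Let $\theta$ be uniform in a cube of side $\sigma$, and let $s$ be independently uniform in $\{\|s\|_1\le\tau\}$, where $\tau=\alpha\sigma\varepsilon/(2BM)$. By Theorems 4.2 and 5.4, with probability at least $1-\alpha$ the solutions of (22) approximate all local minimizers of (3) to within $\varepsilon$. Here
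$$\log(1/\tau)=\log\frac1{\alpha\sigma\varepsilon}+O\bigl((n+m)\log d\bigr),$$
independently of the coefficients.

**Counterexample.** We show that Theorems 3.5 and 4.2 become false if $Z(\theta)$ is replaced by its real points, even when near feasibility is also required. Let $n=m=1$, $f=0$, and $\theta\in[1,2]$. Consider the equality constraint

$$c(x)=(x-1)(x^2+\eta^2)=0,\qquad0<\eta\le1/3 .$$

Then $Z(\theta)=\{1,\mathrm i\eta,-\mathrm i\eta\}$. At $x=\eta$, with $\lambda=\theta/c'(\eta)$, we have $v=0$, $|c(x)|\le2\eta^2$, and
$$r=\frac{\theta\eta(1-\eta)}{1-2\eta}\le4\eta .$$

The distance from $x$ to the only real stationary point is $1-\eta$. Its ratio to $r$ tends to infinity as $\eta\to0$, uniformly in $\theta$. On the other hand, the distance from $x$ to $Z(\theta)$ is $\sqrt2\,\eta\le\sqrt2\,r$, in agreement with (18).

## 6. Conclusions.

The complementarity products for equality constraints were introduced in [3] to reject false approximate minimizers. For polynomial programs they also give the stopping test a uniform quantitative meaning. The degeneracy of the constraints costs at most a factor $d^{O(n+m)}$, whatever the coefficients. For objective values this holds for every problem, relative to a fixed finite set of values. For points it holds with high probability after a random linear perturbation of the objective, relative to the complex stationary points.

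The results have limits. Like any first-order test, CAKKT does not distinguish minimizers from other stationary points. The constants in (5) are too large to serve as numerical tolerances, and we have not tried to optimize the powers of $B$. Theorem 5.4 bounds the size of the deformation, but not the conditioning of (22) or the cost of solving it.

Two questions seem natural. The first is to find the best exponent in the bound $d^{\Theta(n)}$ of section 4. The second is whether the deformation (22) can be followed by a Newton-type method in a number of steps that is also independent of the coefficients. That would bear on the final question of [3], which asks for variants of Newton's method that verify the CAKKT test.
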